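\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage[left=1.2in,right=1in,top=1.3in,bottom=1.3in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}

\begin{document}
\title{Stabilization of Large $H^3$ Solutions of BBM and BBM-Burgers' Type Equations by a Viscosity Independent Boundary Feedback Law: Sharp Decay and Finite Element Error Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
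In this article, Benjamin-Bona-Mahony-Burgers' type equations on an interval, with fixed dispersion and any viscosity $\nu\in[0,\nu_0]$, are stabilized around a constant state of nonzero characteristic speed. The inflow end carries a Dirichlet condition, and the outflow end carries a static nonlinear Neumann feedback law which does not depend on $\nu$. For every smooth flux, and for $H^3$ initial data of arbitrary size compatible with the boundary conditions, the $H^1$ distance to the constant state is at most $C(1+t)^{-3/4}e^{-\gamma\nu t}$, with $C$ and $\gamma>0$ independent of $\nu$. In particular, such solutions of the inviscid BBM equation converge in the energy norm. For $\nu=0$ the exponent $3/4$ is sharp for this law. For the classical quadratic flux, a start-up phase extends the decay estimate to all $H^3$ data. For compatible data, the inviscid limit holds in $H^1$ uniformly in time, at the sharp rate $\nu^{3/4}$. Moreover, the semidiscrete piecewise linear finite element method converges with order $h$ in $H^1$ for the state and with order $h^2$ for the control, uniformly in time and viscosity. The main tool is a cubic correction of the $H^3$ energy, borrowed from a conservation law of the Tzitz\'eica equation.
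\end{abstract}

\section{Introduction}
Consider the following boundary control problem for an equation of Benjamin-Bona-Mahony-Burgers' (BBM-B) type: find $u=u(x,t)$ such that
\begin{align}
&u_t-\mu u_{xxt}-\nu u_{xx}+\mathsf f(u)_x=0,\qquad (x,t)\in(0,1)\times(0,\infty),\label{eq:u}\\
&u(0,t)=w_d,\qquad u_x(1,t)=v_1(t),\qquad t>0,\label{eq:ubc}\\
&u(x,0)=u_0(x),\qquad x\in(0,1).\label{eq:uic}
\end{align}
Here $\mu>0$ is fixed, $\mathsf f\in C^\infty(\mathbb R)$, $v_1$ is the control, and $w_d$ is the constant state to be stabilized. The viscosity $\nu\in[0,\nu_0]$ may be unknown and may vanish. We assume $\mathsf f'(w_d)>0$; for $\mathsf f'(w_d)<0$ the two ends are to be interchanged. The classical flux is $\mathsf f(u)=u+u^2/2$. With this flux and $\nu=0$, \eqref{eq:u} is the BBM model for long waves \cite{Peregrine,BBM}.

Global stabilization by nonlinear boundary feedback goes back, for the viscous Burgers' equation, to Krstic \cite{Krstic}. For the BBM-B equation with $\nu>0$, the configuration \eqref{eq:ubc} is treated in \cite{HFA}. Kundu and Pani \cite{KP} use cubic Neumann laws at both ends. They obtain exponential decay, optimal finite element error estimates and superconvergence of the controllers. Their gains are proportional to $1/\nu$ and their decay rate is at most $\nu/(2\mu+2)$, so both the law and the estimates degenerate as $\nu\to0$. They list the case of unknown viscosity, and the extension of the analysis to $\nu=0$, as open problems.

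Much less is known for $\nu=0$. The linearized equation is not exactly controllable from the boundary \cite{Micu}. On the torus, exponential stabilization has been achieved with a moving interior actuator \cite{RZ}. Larkin and Vishnevskii \cite{LV} studied dissipative boundary conditions for the equation without the drift term, which corresponds to the case $\mathsf f'(w_d)=0$ excluded here. For the BBM equation, Rosier \cite{Rosier} proposed interior and boundary feedback laws and proved weak convergence in $H^1$, conditionally on a unique continuation property. That property was recently established by Capistrano-Filho, Gonzalez Martinez and Campos do Nascimento \cite{CGN}. As they point out, their argument gives neither strong convergence in $H^1$ nor a rate.

The obstacle is that a wave of large wave number $\xi$ travels with a speed of order $\xi^{-2}$. Boundary dissipation therefore controls the time integral of the squared $L^2$ norm, and not that of the $H^1$ energy. To obtain decay of the energy, one has to show that the nonlinearity does not push it to high wave numbers faster than it can reach the boundary. This must be done for large solutions and without any smoothing effect.

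We settle the two problems raised in \cite{KP}, in the configuration \eqref{eq:ubc} and for $H^3$ data, with a single static law. For initial data in $H^3$ of any size which satisfy the closed loop boundary conditions, the following results are proved.
\begin{itemize}
\item The estimate $\norm{u(t)-w_d}_{H^1}\le C(1+t)^{-3/4}e^{-\gamma\nu t}$ holds for all $\nu\in[0,\nu_0]$, with constants independent of $\nu$ (Theorem \ref{thm:main}). For the classical flux, a start-up phase removes the compatibility assumption (Corollary \ref{cor:start}).
\item For $\nu=0$, the $H^1$ distance is comparable to $t^{-3/4}$, unless one boundary invariant vanishes, in which case it is $O(t^{-1})$ (Theorem \ref{thm:sharp}). The viscous solutions converge to the inviscid one in $L^\infty(0,\infty;H^1)$ at the rate $\nu^{3/4}$, which is exact when this invariant is nonzero (Theorem \ref{thm:limit}).
\item For piecewise linear semidiscrete finite elements on any sufficiently fine mesh, the error is $O(h)$ in $L^\infty(0,\infty;H^1)$ for the state and $O(h^2)$ in $L^\infty(0,\infty)$ for the control, uniformly in $\nu\in[0,\nu_0]$ (Theorem \ref{thm:fem}).
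\end{itemize}
We know of no earlier published decay rate in the energy norm for the nonlinear BBM equation under boundary feedback.

The central step is Lemma \ref{lem:H3}. At high wave numbers the inviscid equation resembles the Klein-Gordon equation $\mu u_{xt}=\mathsf f(u)-\mathsf f(w_d)$. The cubic terms in its energy estimates can be removed by a normal form or a modified energy \cite{Shatah,HITW}. In general the correction is nonlocal, which is awkward near a boundary. In $H^3$ it is local, because the Tzitz\'eica equation has a conserved density of exactly this order \cite{DB,ZS}. The quartic terms which remain are controlled by $\int_0^\infty\norm{u-w_d}_{L^2}^2dt$, so that no smallness is needed. For a different use of the Tzitz\'eica equation in a long wave model, see \cite{GP}.

Put $w=u-w_d$, $f(s)=\mathsf f(w_d+s)-\mathsf f(w_d)$, $F(s)=\int_0^sf$ and $a=f'(0)>0$. Fix $\delta>0$ such that $f'\ge a/2$ on $[-\delta,\delta]$. For the classical flux, $a=1+w_d$ and one may take $\delta=a/2$. With any gain $c_1>0$, our feedback law is
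\begin{equation}\label{eq:law}
v_1(t)=-k\big(w(1,t)\big),\qquad k(s)=c_1\operatorname{sgn}(s)\,\frac{(|s|-\delta/2)_+^3}{\delta-|s|},\qquad |s|<\delta .
\end{equation}
The function $k$ is nondecreasing and of class $C^2$, and it vanishes on $[-\delta/2,\delta/2]$. It acts as a barrier, in the spirit of \cite{TGT}. It keeps the characteristic speed at $x=1$ positive, so that convection carries energy out of the domain.

Dividing $x$ and $t$ by $\sqrt\mu$ normalizes the dispersion and only changes $c_1$, $\nu$ and the length of the interval. From now on, therefore, $I=(0,\ell)$ with $\ell=\mu^{-1/2}$, and the closed loop problem reads
\begin{align}
&w_t-w_{xxt}-\nu w_{xx}+f(w)_x=0\qquad\text{in } I\times(0,\infty),\label{eq:w}\\
&w(0,t)=0,\qquad w_x(\ell,t)=v_1(t)=-k(y(t)),\qquad y(t):=w(\ell,t),\label{eq:wbc}
\end{align}
with $w(\cdot,0)=w_0$.

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(I)$, $(\cdot,\cdot)_1$ for the inner product of $H^1(I)$, and $\norm{\cdot}_j$, $\norm{\cdot}_{1,\infty}$ for the norms of $H^j(I)$, $W^{1,\infty}(I)$. Let
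$$D=\partial_t+\nu,\qquad V=\{\chi\in H^1(I):\chi(0)=0\},\qquad \cO=\{\chi\in V:|\chi(\ell)|<\delta\}.$$
The energy and the dissipation functionals are
$$E(w)=\tfrac12\norm{w}_1^2+\int_0^{w(\ell)}sk'(s)\,ds,\qquad \cD_0(w)=w(\ell)^2+\nu\norm{w_x}^2,\qquad \cD(w)=\norm{w}^2+\cD_0(w).$$
The integral in $E$ lies between $\frac\delta2|k(w(\ell))|$ and $\delta|k(w(\ell))|$. Hence a bound on $E$ keeps $|w(\ell)|$ away from $\delta$. It also follows that $E$ is bounded on each set of \emph{compatible data}
$$\cA_R=\big\{w_0\in\cO\cap H^3(I):\ w_0'(\ell)=-k(w_0(\ell)),\ \norm{w_0}_3\le R\big\},\qquad R>0.$$
Compatibility restricts only the boundary values of $w_0$. Unless stated otherwise, the positive constants $c$, $C$, $\gamma$ depend only on $f$, $k$, $\ell$, $\nu_0$ and on the bound $R$ in the statement at hand. They never depend on $\nu$, $t$ or the mesh.

In one proof we shall need an auxiliary boundary input $\sigma\in C^\infty([0,\infty))$. We include it in the weak formulation, which asks for a $C^1$ curve $w(t)\in\cO$ with $w(0)=w_0$ and
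\begin{equation}\label{eq:weak}
(w_t,\chi)_1+\nu(w_x,\chi_x)+(f(w)_x,\chi)+\big(k'(y)\dot y+\nu k(y)\big)\chi(\ell)=\sigma\chi(\ell)\qquad\forall\,\chi\in V.
\end{equation}
The closed loop problem is the case $\sigma=0$, and this case is meant unless $\sigma$ is mentioned.

Besides Poincar\'e's inequality in $V$, we use the following standard inequalities.
\begin{lemma}\label{lem:GN}
{\bf Interpolation and Agmon's inequalities.} For integers $0\le i\le j\le n$ with $i<n$,
$$\norm{z}_j\le C\norm{z}_i^{\frac{n-j}{n-i}}\norm{z}_n^{\frac{j-i}{n-i}},\qquad \norm{z}_{L^\infty}^2\le C\norm{z}\norm{z}_1 .$$
\end{lemma}

With a solution $w$ we associate its total flux $p$, defined by
\begin{equation}\label{eq:p}
p-p_{xx}=f(w)-\nu w_x,\qquad p_x(0)=0,\qquad p(\ell)+k'(y)p_x(\ell)=f(y)+\nu k(y)-\sigma .
\end{equation}

\begin{theorem}\label{thm:wp}
Let $w_0\in\cO$. Then \eqref{eq:weak} has a unique solution, which exists as long as $E(w(t))$ stays bounded. It is $C^2$ in time with values in $V$, and
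\begin{equation}\label{eq:flux}
w_t=-p_x,\qquad Dw_x=f(w)-p .
\end{equation}
If $w_0\in H^3$, then $w$ is $C^1$ with values in $H^3$, and $D\big(w_x(\ell,t)+k(y)\big)=\sigma$. While $E(w)\le R$,
\begin{equation}\label{eq:pbound}
\norm{p}_2^2\le C\big(\cD(w)+\sigma^2\big),\qquad \norm{p}_{j+1}\le C\big(\norm{w}_j+|\sigma|\big),\quad j=1,2,3.
\end{equation}
For $\sigma=0$ the solution is global and
\begin{equation}\label{eq:energy}
\frac{d}{dt}E(w)+\frac a4y^2+\nu\norm{w_x}^2\le0 .
\end{equation}
\end{theorem}
\begin{proof}
For $\kappa\ge0$, the problem $p-p_{xx}=g$, $p_x(0)=0$, $p(\ell)+\kappa p_x(\ell)=b$ is solved by
$$p=p^N+\frac{b-p^N(\ell)}{\cosh\ell+\kappa\sinh\ell}\cosh x,$$
where $p^N$ is the solution with homogeneous Neumann conditions. Thus, uniformly in $\kappa$,
\begin{equation}\label{eq:ell}
\norm{p}_{j+2}\le C(\norm{g}_j+|b|),\qquad j=0,1,2.
\end{equation}
This gives \eqref{eq:pbound}. The formula also shows that $w\mapsto-p_x$ is a $C^1$ map from $\cO\cap H^j$ to $V\cap H^j$ for $j=1,3$. An integration by parts shows that $w_t=-p_x$ satisfies \eqref{eq:weak}, and \eqref{eq:weak} determines $w_t$ because $k'\ge0$. So \eqref{eq:weak} is an ordinary differential equation in $\cO\cap H^j$, and Picard's theorem applies. By \eqref{eq:pbound}, the solution continues in either space while $E$ is bounded.

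The second identity in \eqref{eq:flux}, and the identity at $x=\ell$, follow from \eqref{eq:p} and $w_t=-p_x$. Finally, the choice $\chi=w$ gives \eqref{eq:energy}, since $yk(y)\ge0$ and $(f(w)_x,w)=\int_0^ysf'(s)\,ds\ge ay^2/4$.
\end{proof}

In particular, solutions with compatible data satisfy \eqref{eq:wbc} pointwise.

Section 2 contains the stabilization results, their sharpness and the inviscid limit. The finite element method is analyzed in Section 3. Section 4 collects the questions which remain open.

\section{Stabilization and continuous dependence results}
We first construct a strict Lyapunov functional. The exponentially weighted Hamiltonian in Step 1 below is that of \cite{CGN}, and Step 3 is a quantitative form of a connectedness argument used there. The weighted energy in Step 4 is a usual virial functional; see, for example, \cite{KM}.

\begin{lemma}\label{lem:L}
For every $R>0$ there is a functional $\cL$ on $\{w\in\cO:E(w)\le R\}$ such that, along closed loop solutions in this set,
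$$c\norm{w}_1^2\le\cL(w)\le C\norm{w}_1^2,\qquad \frac{d}{dt}\cL(w)+c\,\cD(w)\le0 .$$
\end{lemma}
\begin{proof}
\emph{Step 1.} By \eqref{eq:p} and \eqref{eq:flux},
$$F(w)_t+\tfrac12\big(p^2-p_x^2\big)_x=-\nu w_xp_x .$$
Let $\psi=(e^{4x}-1)/4$. An integration by parts gives
$$\int_Ie^{4x}p^2\le\tfrac14e^{4\ell}p(\ell)^2+\tfrac14\int_Ie^{4x}(p^2+p_x^2),$$
and hence $\int_I\psi'(p^2-p_x^2)\le\frac12e^{4\ell}p(\ell)^2-\frac12\norm{p}_1^2$. At the right end, $p_x(\ell)=-\dot y$ and $|p(\ell)|\le C(|y|+|\dot y|)$. Multiplying the identity by $\psi$ and integrating, we obtain
\begin{equation}\label{eq:L1}
\frac{d}{dt}\int_I\psi F(w)+\frac18\norm{p}_1^2\le C_1\big(\cD_0(w)+\dot y^2\big).
\end{equation}

\emph{Step 2.} To remove $\dot y^2$, differentiate \eqref{eq:p} in time:
$$p_t-p_{txx}=-f'(w)p_x+\nu p_{xx},\qquad p_{tx}(0)=0,$$
$$p_t(\ell)+k'(y)p_{tx}(\ell)=\big(f'(y)+\nu k'(y)+k''(y)\dot y\big)\dot y .$$
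By \eqref{eq:pbound}, $|\dot y|\le C$ and $\nu\norm{p_{xx}}\le C\nu\norm{w_x}$. Hence \eqref{eq:ell} yields
$$|\ddot y|=|p_{tx}(\ell)|\le C\big(\norm{p}_1+|\dot y|+\cD_0(w)^{1/2}\big).$$
It follows that
$$\frac{d}{dt}(-y\dot y)+\frac12\dot y^2\le C|y|\norm{p}_1+C\cD_0(w).$$
Together with \eqref{eq:L1}, this shows that $H(w)=\int_I\psi F(w)+2C_1\,y\,p_x(\ell)$ satisfies
\begin{equation}\label{eq:L2}
|H(w)|\le C\norm{w}_1^2,\qquad\frac{d}{dt}H(w)+\frac1{16}\norm{p}_1^2\le C\cD_0(w).
\end{equation}

\emph{Step 3.} Although $F$ may change sign, we claim that
\begin{equation}\label{eq:L3}
\int_IF(w)\ge\frac a4\norm{w}^2-C\big(\norm{p}_1^2+\cD_0(w)\big).
\end{equation}
This is clear if $\norm{w}_{L^\infty}\le\delta$. Otherwise, since $w(0)=0$, there is an interval $J$ on which $|w|$ passes from $\delta/2$ to $\delta$ and stays between these values. The Cauchy-Schwarz inequality gives $|J|\ge\delta^2/(8R)$. On $J$, the function $f(w)$ has one sign and $|f(w)|\ge a\delta/4$. Testing \eqref{eq:p} with the symmetric hat function $\chi$ of $J$ gives
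$$\tfrac18a\delta|J|\le|(f(w),\chi)|=|(p,\chi)_1+\nu(w_x,\chi)|\le C\big(\norm{p}_1+\cD_0(w)^{1/2}\big).$$
So $\norm{p}_1^2+\cD_0(w)\ge c$. Since $\norm{w}^2+|\int_IF(w)|\le C$, the claim follows.

\emph{Step 4.} By \eqref{eq:flux}, the density $\rho=\frac12(w^2+w_x^2)$ satisfies $\rho_t+(wp-F(w))_x=-\nu w_x^2$. Therefore
$$\frac{d}{dt}\int_Ix\rho+\int_IF(w)\le(w,p)-\ell\big(yp(\ell)-F(y)\big).$$
With \eqref{eq:L3}, this gives
$$\frac{d}{dt}\int_Ix\rho+\frac a8\norm{w}^2\le C_2\big(\norm{p}_1^2+\cD_0(w)\big).$$
In view of \eqref{eq:energy} and \eqref{eq:L2}, the functional
\begin{equation}\label{eq:Ldef}
\cL(w)=NE(w)+\int_Ix\rho+16C_2H(w)
\end{equation}
has the required properties once $N$ is large.
\end{proof}

\begin{remark}\label{rem:L}
Lemma \ref{lem:L} implies
\begin{equation}\label{eq:int}
\int_0^\infty\cD(w)\,dt\le C,\qquad \norm{w(t_2)}_1\le Ce^{-c\nu(t_2-t_1)}\norm{w(t_1)}_1\quad(t_1\le t_2).
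\end{equation}
As is classical for weakly damped systems \cite{Russell}, it also converts a higher order bound into algebraic decay. Indeed, $\norm{w}_1^3\le C\norm{w}^2\norm{w}_3$. If $\norm{w}_3\le M$ on $[t_1,t_2]$, then $\frac{d}{dt}\cL\le-cM^{-1}\cL^{3/2}$ there, and so
\begin{equation}\label{eq:alg}
\norm{w(t_2)}_1\le\frac{CM}{t_2-t_1}.
\end{equation}
\end{remark}

Short waves enter the domain through $x=\ell$, so the $H^3$ estimate involves $w_{xx}(\ell,t)$. For an $H^3$ solution of \eqref{eq:weak}, define $m(t)$ by
\begin{equation}\label{eq:m}
Dm=f'(y)\,w_x(\ell,t),\qquad m(0)=w_0''(\ell)-w_0(\ell).
\end{equation}
Equation \eqref{eq:w} can be written as
\begin{equation}\label{eq:n}
D(w_{xx}-w)=f(w)_x-\nu w .
\end{equation}
Evaluating it at $x=\ell$, we find
\begin{equation}\label{eq:trace}
w_{xx}(\ell,t)=m(t)+y(t)-\nu\int_0^te^{-\nu(t-s)}y(s)\,ds .
\end{equation}

\begin{lemma}\label{lem:H3}
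Let $w$ solve \eqref{eq:weak} with $w_0\in\cO\cap H^3$ and any input $\sigma$. Assume that $E(w)\le R$ on $[0,T]$ and that $\int_0^T(\cD(w)+\sigma^2)\,dt\le R$. Then, with $C$ independent of $T$,
$$\sup_{0\le t\le T}\norm{w(t)}_3^2\le C\Big(1+\norm{w_0}_3^2+\int_0^Tm^2\,dt\Big).$$
\end{lemma}
\begin{proof}
Put $\Theta=\cD(w)+\sigma^2$, $\omega=1+x$, and
$$G(w)=\int_I\omega\Big(\frac12w_{xxx}^2+\frac\alpha3w_{xx}^3\Big),\qquad \alpha=\frac{5f''(0)}{2a}.$$
By Lemma \ref{lem:GN}, $\int_I|w_{xx}|^3\le C\norm{w}_1^{5/4}\norm{w}_3^{7/4}$. Since $7/4<2$ and $\norm{w}_1\le C$, Young's inequality gives
\begin{equation}\label{eq:cubic}
|\alpha|\int_I\omega|w_{xx}|^3\le\tfrac12\norm{w_{xxx}}^2+C\norm{w}_1^2 .
\end{equation}
Hence, for a suitable constant $C_*$, the quantity $G(w)+C_*$ is comparable to $1+\norm{w}_3^2$.

In what follows, the derivatives of $f$ are evaluated at $w$. From \eqref{eq:flux} and \eqref{eq:p},
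$$Dw_{xx}=f'w_x-p_x,\qquad Dw_{xxx}=f'w_{xx}+f''w_x^2+(f(w)-p)-\nu w_x .$$
With $\Phi=\frac12f'w_{xx}^2+f''w_x^2w_{xx}$, we have the identity
$$w_{xxx}\big(f'w_{xx}+f''w_x^2\big)=\Phi_x-\tfrac52f''w_xw_{xx}^2-f'''w_x^3w_{xx}.$$
Consequently $\frac{d}{dt}G(w)=I_1+\dots+I_5$, where
\begin{align*}
I_1&=\big[\omega\Phi\big]_0^\ell-\int_I\Phi, &
I_2&=\int_I\omega\Big(\big(\alpha f'-\tfrac52f''\big)w_xw_{xx}^2-f'''w_x^3w_{xx}\Big),\\
I_3&=\int_I\omega w_{xxx}\big(f(w)-p\big), &
I_4&=-\alpha\int_I\omega w_{xx}^2p_x,
\end{align*}
$$I_5=-\nu\int_I\omega\big(w_{xxx}^2+\alpha w_{xx}^3+w_xw_{xxx}\big).$$

Assign the index $j$ to $\norm{\partial_x^jw}$ and the index $j+\frac12$ to $\norm{\partial_x^jw}_{L^\infty}$. By Lemma \ref{lem:GN}, a norm of index $r\le3$ is at most $C\norm{w}^{1-r/3}\norm{w}_3^{r/3}$. Therefore a product of four such norms, with total index at most $6$, is bounded by
\begin{equation}\label{eq:quartic}
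C\norm{w}^2\norm{w}_3^2\le C\Theta\norm{w}_3^2 .
\end{equation}

The choice of $\alpha$ gives $|\alpha f'-\frac52f''|\le C|w|$. Thus
$$|I_2|\le C\norm{w}_{L^\infty}\norm{w_x}_{L^\infty}\norm{w_{xx}}^2+C\norm{w_x}_{L^\infty}^2\norm{w_x}\norm{w_{xx}}\le C\Theta\norm{w}_3^2,$$
because both products have total index exactly $6$.

For $I_1$, note the pointwise bounds
$$\tfrac a4w_{xx}^2-C\big(w^2w_{xx}^2+w_x^4\big)\le\Phi\le C\big(w_{xx}^2+w_x^4\big).$$
The products $\norm{w_x}_{L^\infty}^4$ and $\norm{w}_{L^\infty}^2\norm{w_{xx}}^2$ have total index $6$ and $5$. Since $w(0)=0$, \eqref{eq:quartic} yields
$$I_1\le-\tfrac a4\big(\norm{w_{xx}}^2+w_{xx}(0)^2\big)+Cw_{xx}(\ell)^2+C\Theta\norm{w}_3^2 .$$

In $I_3$ we integrate by parts. Using \eqref{eq:pbound} and $\norm{w}_1^2\le\epsilon\norm{w_{xx}}^2+C_\epsilon\norm{w}^2$, we obtain
\begin{align*}
I_3&\le C\big(|w_{xx}(0)|+|w_{xx}(\ell)|+\norm{w_{xx}}\big)\big(\norm{w}_1+\norm{p}_1\big)\\
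&\le\tfrac a8\big(\norm{w_{xx}}^2+w_{xx}(0)^2\big)+Cw_{xx}(\ell)^2+C\Theta .
\end{align*}
Again by \eqref{eq:pbound},
$$I_4\le C\norm{p}_2\norm{w_{xx}}^2\le\tfrac a8\norm{w_{xx}}^2+C\Theta\norm{w}_3^2 .$$
Finally, \eqref{eq:cubic} gives $I_5\le C\nu\norm{w}_1^2\le C\Theta$. Adding the five estimates, we arrive at
$$\frac{d}{dt}\big(G(w)+C_*\big)\le C\Theta\,\big(G(w)+C_*\big)+Cw_{xx}(\ell,t)^2 .$$
By \eqref{eq:trace} and Young's convolution inequality,
$$\int_0^Tw_{xx}(\ell,t)^2\,dt\le2\int_0^Tm^2\,dt+8\int_0^Ty^2\,dt .$$
Gronwall's inequality now gives the result.
\end{proof}

The next lemma will be used to compare two small solutions over long times.

\begin{lemma}\label{lem:Q}
There are $\epsilon_0>0$, a function $\phi(x)=N+x$ and a bounded self-adjoint operator $\cM$ on $(V,(\cdot,\cdot)_1)$ with the following properties, all constants being independent of $\nu$.
\begin{itemize}
\item[(i)] The form $\cQ(e)=\frac12(e,\cM e)_1$ is comparable to $\norm{e}_1^2$.
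\item[(ii)] $\cM e=\phi e+Se$, where $\norm{Se}_1\le C(\norm{e}+|e(\ell)|)$ and $\norm{Se}_2\le C\norm{e}_1$.
\item[(iii)] If $U,e\in V$ satisfy $\norm{U}_{1,\infty}\le\epsilon_0$ and $\norm{e}_1\le\epsilon_0$, then $|U(\ell)|+|e(\ell)|\le\delta/2$ and
$$\nu\big(e_x,(\cM e)_x\big)+\big((f(U+e)-f(U))_x,\cM e\big)\ge c\,\cD(e).$$
\end{itemize}
\end{lemma}
\begin{proof}
Repeat the proof of Lemma \ref{lem:L} for the linear problem, in which $f(s)=as$ and $k\equiv0$. No bound on the data is then needed, and \eqref{eq:Ldef} becomes a quadratic form on $V$:
$$\cQ(e)=\frac12\int_I\phi\,(e^2+e_x^2)+16C_2\Big(\frac a2\int_I\psi e^2+2C_1e(\ell)\lambda(e)\Big).$$
Here $\lambda(e)=p_x(\ell)$, where $p$ is the flux of $e$ in the linear problem. Testing \eqref{eq:p} with $\cosh x$ gives
$$\lambda(e)\cosh\ell=(a\sinh\ell+\nu\cosh\ell)\,e(\ell)-(e,\,a\cosh x+\nu\sinh x).$$
Let $\cM$ be the operator associated with $\cQ$, so that (i) holds. For $Se=\cM e-\phi e$ and $\chi\in V$, we have
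$$(\chi,Se)_1=-(\chi_x,e)+16C_2\Big(a(\psi e,\chi)+2C_1\big(\chi(\ell)\lambda(e)+e(\ell)\lambda(\chi)\big)\Big).$$
This proves the first bound in (ii). After an integration by parts, the right side has the form $(g,\chi)+b\chi(\ell)$ with $\norm{g}+|b|\le C\norm{e}_1$. Elliptic regularity gives the second bound.

The decay of $\cQ$ along the linear flow, evaluated at $t=0$, means that
\begin{equation}\label{eq:lin}
\nu\big(e_x,(\cM e)_x\big)+a(e_x,\cM e)\ge c\,\cD(e)\qquad\forall\,e\in V.
\end{equation}
Put $g(x,s)=f(U(x)+s)-f(U(x))-as$ and $\Gamma(x,s)=\int_0^sg(x,r)\,dr$. For $\epsilon_0\le1$ and $|s|\le\norm{e}_{L^\infty}$,
$$|g|\le C\epsilon_0|s|,\qquad|\Gamma|+|\Gamma_x|\le C\epsilon_0s^2,$$
where $\Gamma_x$ is the partial derivative in the first variable. Evaluate these functions at $s=e(x)$. Two integrations by parts give
$$\Big(\frac{d}{dx}g,\cM e\Big)=\big(g\,\cM e-\phi\Gamma\big)\big|_{x=\ell}-\big(g,\,e+(Se)_x\big)+\int_I(\Gamma+\phi\Gamma_x).$$
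By (ii), the right side is at most $C\epsilon_0(\norm{e}^2+e(\ell)^2)$ in absolute value. For small $\epsilon_0$, (iii) follows from \eqref{eq:lin}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $R>0$ there are positive constants $C$, $\gamma$ and $T_*$ such that, for all $w_0\in\cA_R$, $\nu\in[0,\nu_0]$ and $t\ge0$, the solution of \eqref{eq:w}-\eqref{eq:wbc} satisfies
\begin{equation}\label{eq:main}
\norm{w(t)}_1\le\frac{Ce^{-\gamma\nu t}}{(1+t)^{3/4}},\qquad
\norm{w(t)}_2\le\frac{Ce^{-\gamma\nu t}}{(1+t)^{1/4}},\qquad
\norm{w(t)}_3\le C(1+t)^{1/2}.
\end{equation}
Moreover, $\norm{w(t)}_{1,\infty}\le\epsilon_0$ and $v_1(t)=0$ for $t\ge T_*$.
\end{theorem}
\begin{proof}
\emph{Step 1: a first rate.} We have $|w_x(\ell,t)|=|k(y)|\le Cy^2$. Hence \eqref{eq:m} and \eqref{eq:int} give $|m(t)|\le C$, and Lemma \ref{lem:H3} yields the third estimate in \eqref{eq:main}. By \eqref{eq:alg} and Lemma \ref{lem:GN},
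\begin{equation}\label{eq:crude}
\norm{w(t)}_1\le C(1+t)^{-1/2},\qquad \norm{w(t)}_{1,\infty}\le C\norm{w}_1^{3/4}\norm{w}_3^{1/4}\le C(1+t)^{-1/4}.
\end{equation}
This proves the existence of $T_*$. It remains to prove the first two estimates in \eqref{eq:main} at a time $T$ larger than any fixed constant. Put $\tau=\sqrt T$, and assume $\tau\ge\max\{T_*,4\}$.

\emph{Step 2: a comparison solution.} We compare $w$ with a solution for which a small pulse has almost removed $m$. Fix $\zeta\in C_c^\infty(1,2)$ with $\int\zeta=1$, and put
$$z(t)=-\frac{m(\tau)}{a\tau}\,e^{-\nu(t-\tau)}\zeta(t/\tau),\qquad\sigma=Dz .$$
Then $\int z^2\,dt\le C\tau^{-1}$ and $\int\sigma^2\,dt\le C\tau^{-3}$. Let $\tilde w$ solve \eqref{eq:weak} with this input and the datum $w_0$. The difference $e=\tilde w-w$ vanishes on $[0,\tau]$.

For $t\ge\tau$, and as long as $\norm{e}_1\le\epsilon_0$, the terms containing $k$ vanish in the equations of both $w$ and $\tilde w$. Subtract these equations and take $\chi=\cM e$. Lemma \ref{lem:Q} gives
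$$\frac{d}{dt}\cQ(e)+c\,\cD(e)\le\sigma\,(\cM e)(\ell)\le C|\sigma|\,\cD(e)^{1/2}.$$
If $\tau$ is large, a continuity argument shows that $\tilde w$ is global, that $\norm{e}_1<\epsilon_0$ for all times, and that
\begin{equation}\label{eq:e}
\sup_{t\ge0}\norm{e(t)}_1^2+\int_0^\infty\cD(e)\,dt\le C\tau^{-3}=CT^{-3/2}.
\end{equation}
In particular, $\int_0^\infty\cD(\tilde w)\,dt\le C$. By Theorem \ref{thm:wp}, $\tilde w_x(\ell,t)=z(t)$ for $t\ge\tau$.

Let $\tilde y$ and $\tilde m$ be the boundary quantities of $\tilde w$. For $t\ge\tau$, \eqref{eq:m} gives
$$\tilde m(t)=e^{-\nu(t-\tau)}m(\tau)\Big(1-\frac1{a\tau}\int_\tau^tf'(\tilde y(s))\,\zeta(s/\tau)\,ds\Big).$$
Thus $\tilde m$ is bounded, and for $t\ge2\tau$,
$$|\tilde m(t)|\le\frac C\tau\int_\tau^{2\tau}|\tilde y|\,ds\le C\tau^{-1/2}.$$
Hence $\int_0^T\tilde m^2\,dt\le C(\tau+T/\tau)\le C\tau$, and Lemma \ref{lem:H3} gives $\norm{\tilde w}_3\le CT^{1/4}$ on $[0,T]$.

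On $[T/2,T]$ the input vanishes, so \eqref{eq:alg} applies to $\tilde w$. With interpolation, we obtain
\begin{equation}\label{eq:tilde}
\norm{\tilde w(T)}_1\le CT^{-3/4},\qquad\norm{\tilde w(T)}_2\le CT^{-1/4}.
\end{equation}
Together with \eqref{eq:e}, this proves $\norm{w(T)}_1\le CT^{-3/4}$.

\emph{Step 3: the $H^2$ norm.} By \eqref{eq:n}, the function $n=e_{xx}-e$ satisfies
$$Dn=f'(w)e_x+\big(f'(\tilde w)-f'(w)\big)\tilde w_x-\nu e .$$
For $t\ge T_*$ we have $\norm{w}_{1,\infty}\le\epsilon_0$ and $e_x(\ell)=z$. Also $f'(w)=a>0$ at $x=0$. Therefore
$$\big(e_{xx},f'(w)e_x\big)=\tfrac12\big[f'(w)e_x^2\big]_0^\ell-\tfrac12\big(f''(w)w_x,e_x^2\big)\le Cz^2+C\norm{e}_1^2 .$$
It follows that
\begin{equation}\label{eq:H2}
\frac{d}{dt}\norm{n}^2+\nu\norm{n}^2\le C\big(z^2+\norm{e}_1^2+\norm{n}\norm{e}_1\norm{\tilde w}_1\big).
\end{equation}
On $[\tau,T]$, \eqref{eq:crude} and \eqref{eq:e} give $\norm{\tilde w(t)}_1\le Ct^{-1/2}$. Integrating \eqref{eq:H2}, we see that $M=\sup_{[\tau,T]}\norm{n}$ satisfies $M^2\le CT^{-1/2}+CMT^{-1/4}$. So $M\le CT^{-1/4}$, and \eqref{eq:tilde} gives $\norm{w(T)}_2\le CT^{-1/4}$.

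\emph{Step 4: the exponential factor.} For the $H^1$ norm, use \eqref{eq:int} on $[T/2,T]$. For the $H^2$ norm, observe that the derivation of \eqref{eq:H2} remains valid with $\tilde w$ and $z$ replaced by $0$. Hence
$$\norm{(w_{xx}-w)(T)}^2\le e^{-\nu T/2}\norm{(w_{xx}-w)(T/2)}^2+C\int_{T/2}^T\norm{w}_1^2\,dt\le CT^{-1/2}e^{-c\nu T},$$
which finishes the proof of \eqref{eq:main}.
\end{proof}

For the classical flux, every datum in $H^3$ can be made compatible in unit time.

\begin{corollary}\label{cor:start}
Let $f(s)=as+s^2/2$, and let $w_0\in H^3(I)$ be arbitrary with $\norm{w_0}_3\le R$. Put $\varphi(x,t)=(1-t)_+^2w_0(x)$ and impose
$$w(0,t)=\varphi(0,t),\qquad w_x(\ell,t)=\varphi_x(\ell,t)-k\big(w(\ell,t)-\varphi(\ell,t)\big),$$
which is \eqref{eq:wbc} for $t\ge1$. Then the solution of \eqref{eq:w} is global and satisfies \eqref{eq:main} for all $\nu\in[0,\nu_0]$.
\end{corollary}
\begin{proof}
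The function $\bar w=w-\varphi$ has zero initial value and must satisfy \eqref{eq:w}-\eqref{eq:wbc} with the flux $f(\bar w)$ replaced by
$$f(\bar w)+\varphi\bar w+g,\qquad g=f(\varphi)+\int_0^x\varphi_t-D\varphi_x\in C([0,1];H^2).$$
The proof of Theorem \ref{thm:wp} applies with this flux. It now gives $\frac{d}{dt}E(\bar w)\le C(1+E(\bar w))$, and then $\norm{\bar w_t}_3\le C(1+\norm{\bar w}_3)$ on $[0,1]$. So $w(\cdot,1)\in\cA_{R'}$ with $R'$ independent of $\nu$, and Theorem \ref{thm:main} applies from $t=1$ on.
\end{proof}

\subsection{Sharpness of the decay rate}
Let $\nu=0$. By \eqref{eq:m} and \eqref{eq:trace}, the quantity $w_{xx}(\ell,t)-w(\ell,t)=m(t)$ is constant for $t\ge T_*$. We denote its final value by $m_\infty$.

\begin{theorem}\label{thm:sharp}
Let $\nu=0$ and $w_0\in\cA_R$.
\begin{itemize}
\item[(i)] If $m_\infty=0$, then $\norm{w(t)}_3\le C$ and $\norm{w(t)}_1\le C(1+t)^{-1}$.
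\item[(ii)] If $m_\infty\ne0$, then there is $c>0$, depending also on $m_\infty$, such that for $t\ge T_*$
$$\norm{w(t)}_1\ge c(1+t)^{-3/4},\qquad\norm{w(t)}_2\ge c(1+t)^{-1/4}.$$
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{lem:H3} and \eqref{eq:alg}.

For (ii), write $\hat g(\xi)=\int_Ig(x)e^{i\xi(\ell-x)}dx$. Then $\norm{\hat g}_{L^2(\mathbb R)}=\sqrt{2\pi}\norm{g}$, and
\begin{equation}\label{eq:hat}
\widehat{g_x}=g(\ell)+i\xi\hat g\qquad\text{for } g\in V.
\end{equation}
Fix a smooth function $\beta$, equal to $0$ near $x=0$ and to $1$ near $x=\ell$. Put $n=w_{xx}-w$ and $Y=\widehat{\beta n}$. For $t\ge T_*$ we have $n_t=f'(w)w_x$ and $w_x(\ell,t)=0$. Applying \eqref{eq:hat} to $\beta f'(w)w_x$, we find
$$i\xi Y_t=aY+\hat r,\qquad r=a\beta w+a\beta'w_x+\big(\beta(f'(w)-a)w_x\big)_x .$$
By Theorem \ref{thm:main},
$$\norm{r}\le C\norm{w}_1(1+\norm{w}_2)\le C(1+t)^{-3/4}.$$
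Let $J=[\Lambda,2\Lambda]$ with $\Lambda\ge1$. Since $|\partial_t(e^{iat/\xi}Y)|=|\hat r|/|\xi|$,
$$\norm{Y(t)}_{L^2(J)}\ge\norm{Y(T_*)}_{L^2(J)}-C\Lambda^{-1}(1+t)^{1/4}.$$
At the time $T_*$, \eqref{eq:hat} gives $i\xi Y=\widehat{(\beta n)_x}-m_\infty$, and $\norm{n(T_*)}_1\le C$. Hence
$$\norm{Y(t)}_{L^2(J)}\ge|m_\infty|(2\Lambda)^{-1/2}-C\Lambda^{-1}(1+t)^{1/4}.$$
Choose $\Lambda=A(1+t)^{1/2}$, with $A$ so large that the right side is at least $\frac12|m_\infty|\Lambda^{-1/2}$. Plancherel's identity then gives the lower bound in $H^2$. Moreover, $Y=i\xi\widehat{\beta w_x}-\widehat{\beta'w_x}-\widehat{\beta w}$, so that $\norm{Y}_{L^2(J)}\le C\Lambda\norm{w}_1$. This gives the lower bound in $H^1$.
\end{proof}

\begin{remark}
Case (ii) does occur, even for $C^\infty$ data. If $E(w_0)\le\delta^2/(8\ell)$, then $|y|\le\delta/2$ for all times, and $m_\infty=w_0''(\ell)-w_0(\ell)$. In general, these two numbers differ by at most a constant which depends only on a bound for $E(w_0)$.
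\end{remark}

\begin{remark}
For $\nu=0$, no boundary control gives exponential decay unless $w_0\in C^\infty$. Indeed, suppose that $\norm{w(t)}_j$ decays exponentially for some $j\ge1$. Then \eqref{eq:n} gives $w_{xx}-w=-\int_t^\infty f(w)_x\,ds$, whatever the boundary conditions are. So $\norm{w(t)}_{j+1}$ is finite and decays exponentially, and the argument can be repeated.
\end{remark}

\begin{remark}\label{rem:H1}
Let $\nu=0$, and assume only that $w_0\in\cO$. By \eqref{eq:int} and the boundedness of $\norm{w}_1+\norm{w_t}_1$, the solution tends to zero uniformly on $I$. Furthermore, $E(w(t))$ is nonincreasing in $t$ and continuous in $w_0$. Hence, for each $\epsilon>0$, the set of data with $\lim_{t\to\infty}E(w(t))<\epsilon$ is open. It contains the compatible data, which are dense in $\cO$. So $w(t)\to0$ in $H^1$ for a dense $G_\delta$ set of data in $\cO$.
\end{remark}

\subsection{Continuous dependence and the inviscid limit}
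The following lemma serves both for the inviscid limit and for the finite element method. Let $X$ be a closed subspace of $V$, and let $\Pi$ be the $(\cdot,\cdot)_1$-orthogonal projection onto $X$. We assume that, for some $h\ge0$,
\begin{equation}\label{eq:super}
\norm{\cM e-\Pi\cM e}\le C_0h^2\norm{e}_1\qquad\forall\,e\in X.
\end{equation}
For $X=V$ this holds with $h=0$. For a $C^1$ curve $U(t)\in X\cap\cO$, let $\cF_U(t)\in X'$ be its residual. That is, $\cF_U(t)\chi$ is the left side of \eqref{eq:weak} with $U$ in place of $w$.

\begin{lemma}\label{lem:cd}
Let $U,W\in C^1([0,\infty);X)$ take values in $\cO$, with $\cF_W=0$ and $W(0)=U(0)$. Assume that $E(U)+\norm{U_t}_1\le R$ for all $t$, and that $\norm{U}_{1,\infty}\le\epsilon_0$ for $t\ge T_*$. Then there are $C,\epsilon_1>0$, depending also on $T_*$ and $C_0$, such that
$$\norm{(W-U)(t)}_1\le C\int_0^t\norm{\cF_U}_{X'}\,ds$$
whenever $h^2t\le1$ and the integral on the right is at most $\epsilon_1$.
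\end{lemma}
\begin{proof}
Testing the equation of $W$ with $W$ and with $W_t$ gives $E(W)+\norm{W_t}_1\le C$. Put $e=W-U$, and write
$$k(W(\ell))-k(U(\ell))=\kappa\,e(\ell),\qquad \kappa=\int_0^1k'\big(U(\ell)+se(\ell)\big)\,ds .$$
Then $0\le\kappa\le C$ and $|\dot\kappa|\le C$. Also $\norm{f(W)-f(U)}_1\le C\norm{e}_1$. Subtracting the two equations and testing with $e$, we obtain
$$\frac{d}{dt}\big(\norm{e}_1^2+\kappa\,e(\ell)^2\big)\le C\norm{e}_1^2+2\norm{\cF_U}_{X'}\norm{e}_1 .$$
Gronwall's inequality proves the claim for $t\le T_*$.

For $t\ge T_*$, and as long as $\norm{e}_1\le\epsilon_0$, the terms containing $k$ vanish. We now test with $\Pi\cM e=\cM e-\varrho$. Since $\varrho$ is orthogonal to $X$,
$$(e_t,\Pi\cM e)_1=\frac{d}{dt}\cQ(e),\qquad (e_x,\varrho_x)=-(e,\varrho).$$
By Lemma \ref{lem:Q} and \eqref{eq:super},
$$\frac{d}{dt}\cQ(e)\le C\norm{e}_1\norm{\varrho}+C\norm{\cF_U}_{X'}\norm{e}_1\le Ch^2\cQ(e)+C\norm{\cF_U}_{X'}\cQ(e)^{1/2}.$$
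Since $h^2t\le1$, Gronwall's inequality gives the stated bound. For small $\epsilon_1$, this bound keeps $\norm{e}_1$ below $\epsilon_0$, which closes the argument.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $w_0\in\cA_R$, and let $w^\nu$ be the closed loop solution with viscosity $\nu\in[0,\nu_0]$. Then
$$\sup_{t\ge0}\norm{w^\nu(t)-w^0(t)}_1\le C\nu^{3/4}.$$
If $m_\infty\ne0$ for $w^0$, then the left side is at least $c\nu^{3/4}$ for small $\nu$, with $c$ depending also on $m_\infty$.
\end{theorem}
\begin{proof}
It is enough to consider small $\nu>0$. Apply Lemma \ref{lem:cd} with $X=V$, $W=w^\nu$ and $U=w^0$. The residual is
$$\cF_U\chi=\nu(w^0_x,\chi_x)+\nu k(w^0(\ell))\chi(\ell),$$
and its norm is at most $C\nu(1+t)^{-3/4}$. Hence, for $t\le1/\nu$,
$$\norm{w^\nu(t)-w^0(t)}_1\le C\nu(1+t)^{1/4}\le C\nu^{3/4}.$$
For $t\ge1/\nu$, both solutions are $O(\nu^{3/4})$ by Theorem \ref{thm:main}.

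If $m_\infty\ne0$, Theorems \ref{thm:main} and \ref{thm:sharp} give
$$\norm{w^0(t)}_1-\norm{w^\nu(t)}_1\ge(c-Ce^{-\gamma\nu t})(1+t)^{-3/4},\qquad t\ge T_*.$$
Take $t=A/\nu$ with a large constant $A$.
\end{proof}

\section{Finite element approximation}
Let $0=x_0<x_1<\dots<x_n=\ell$ be any partition of $I$, and let $h$ be the largest length of its elements. Denote by $V_h\subset V$ the space of continuous piecewise linear functions which vanish at $0$, and by $I_h$ the nodal interpolation operator. The semidiscrete problem is to find $w_h(t)\in V_h\cap\cO$ with $w_h(0)=I_hw_0$ and
\begin{equation}\label{eq:fem}
(w_{ht},\chi)_1+\nu(w_{hx},\chi_x)+(f(w_h)_x,\chi)+\big(k'(y_h)\dot y_h+\nu k(y_h)\big)\chi(\ell)=0\qquad\forall\,\chi\in V_h .
\end{equation}
Here $y_h=w_h(\ell,t)$, and the discrete control is $v_{1h}=-k(y_h)$. The scheme contains no artificial viscosity.

\begin{lemma}\label{lem:disc}
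For $w_0\in\cO$, problem \eqref{eq:fem} has a unique global solution, and $E(w_h(t))$ is nonincreasing. Moreover, $X=V_h$ satisfies \eqref{eq:super} with $C_0$ independent of the mesh and of $\nu$.
\end{lemma}
\begin{proof}
Since $k'\ge0$, the matrix multiplying $w_{ht}$ is positive definite, and Picard's theorem applies. The choice $\chi=w_h$ gives \eqref{eq:energy} for $w_h$, and hence global existence.

Let $e\in V_h$. On each element, $(\cM e)_{xx}=2e_x+(Se)_{xx}$. By Lemma \ref{lem:Q}(ii),
$$\norm{\cM e-\Pi\cM e}_1\le\norm{\cM e-I_h\cM e}_1\le Ch\norm{e}_1 .$$
The Aubin-Nitsche duality argument (see \cite{Thomee}) gains one more power of $h$ in $L^2$.
\end{proof}

\subsection{Error estimates}
Split the error as
$$w-w_h=(w-I_hw)-(w_h-I_hw)=:\eta-\theta .$$
The function $\eta$ vanishes at the nodes, so that $(\eta_x,\chi_x)=(\eta_{xt},\chi_x)=0$ for $\chi\in V_h$. The usual interpolation estimates read
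\begin{equation}\label{eq:eta}
\norm{\eta}+h\norm{\eta}_1\le Ch^2\norm{w}_2,\qquad\norm{\eta_t}\le Ch^2\norm{w_t}_2,\qquad\norm{\eta}_{L^\infty}\le Ch^2\norm{w}_3 .
\end{equation}

\begin{lemma}\label{lem:theta}
Let $w_0\in\cA_R$. There is $h_0>0$, independent of $\nu$, such that for $h\le h_0$ and all $t\ge0$,
$$\norm{\theta(t)}_1\le C\min\big\{h,\ h^2(1+t)^{3/4}\big\}.$$
\end{lemma}
\begin{proof}
We use Lemma \ref{lem:cd} with $X=V_h$, $W=w_h$ and $U=I_hw$. Its hypotheses hold by Theorem \ref{thm:main}, because $I_h$ preserves the value at $\ell$, is bounded in $H^1$, and does not increase $\norm{\cdot}_{1,\infty}$. Subtracting \eqref{eq:weak}, we find
$$\cF_U\chi=-(\eta_t,\chi)+\big(f(w)-f(I_hw),\chi_x\big),\qquad\chi\in V_h .$$
By \eqref{eq:pbound}, $\norm{w_t}_2\le C\norm{w}_2$. So \eqref{eq:eta} and \eqref{eq:main} give
$$\int_0^t\norm{\cF_U}_{X'}\,ds\le Ch^2\int_0^t(1+s)^{-1/4}\,ds\le Ch^2(1+t)^{3/4}.$$
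Define $t_h$ by $1+t_h=h^{-4/3}$. For $t\le t_h$, the last bound is at most $Ch$, and $h^2t\le1$. Lemma \ref{lem:cd} therefore gives the result on $[0,t_h]$ when $h$ is small.

For $t\ge t_h$, Theorem \ref{thm:main} gives $\norm{w(t)}_1\le Ch$. In particular $\norm{w_h(t_h)}_1\le Ch$, so that $|y_h(t_h)|\le\delta/2$ for small $h$. By Lemma \ref{lem:disc},
$$\norm{w_h(t)}_1^2\le2E(w_h(t_h))=\norm{w_h(t_h)}_1^2\le Ch^2,\qquad t\ge t_h .$$
Thus $\norm{\theta(t)}_1\le Ch$ for $t\ge t_h$, which is the claim for these times.
\end{proof}

\begin{theorem}\label{thm:fem}
Let $w_0\in\cA_R$ and $h\le h_0$. Then, for all $t\ge0$ and all $\nu\in[0,\nu_0]$,
\begin{align}
\norm{(w-w_h)(t)}_1&\le Ch,\label{eq:fem1}\\
\norm{(w-w_h)(t)}_{L^\infty}&\le C\min\big\{h,\ h^2(1+t)^{3/4}\big\},\label{eq:fem2}\\
|v_1(t)-v_{1h}(t)|&\le Ch^2.\label{eq:fem3}
\end{align}
\end{theorem}
\begin{proof}
By \eqref{eq:eta} and \eqref{eq:main}, $\norm{\eta}_1\le Ch$ and $\norm{\eta}_{L^\infty}\le Ch^2(1+t)^{1/2}$. Together with Lemma \ref{lem:theta} and the embedding $H^1\subset L^\infty$, this proves \eqref{eq:fem1} and \eqref{eq:fem2}.

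The energy bounds keep $y$ and $y_h$ in a fixed compact subset of $(-\delta,\delta)$, on which $k$ is Lipschitz continuous. Since $y_h-y=\theta(\ell)$, Lemma \ref{lem:theta} gives \eqref{eq:fem3} for $t\le T_*$. For $t\ge T_*$ we have $\norm{w}_{1,\infty}\le\epsilon_0$ and, after decreasing $h_0$, $\norm{\theta}_1\le\epsilon_0$. By Lemma \ref{lem:Q}(iii), both controls then vanish.
\end{proof}

\section{Conclusion}
One static Neumann law, which requires knowledge of neither the viscosity nor the dispersion, stabilizes compatible $H^3$ solutions of any size around a constant state of nonzero speed. The decay estimates and the semidiscrete error estimates remain valid down to $\nu=0$, where the energy norm decays at the sharp rate $t^{-3/4}$. The following questions are not settled here.
\begin{itemize}
\item For $\nu=0$ and data which are only in $H^1$ or $H^2$, we have shown uniform convergence, and convergence in $H^1$ for a dense $G_\delta$ subset of $\cO$ (Remark \ref{rem:H1}). Convergence in $H^1$ for every such datum is not proved.
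\item The constants depend on $\mu$, and the case $\mathsf f'(w_d)=0$ is excluded.
\item Lemma \ref{lem:H3} is useful because the law \eqref{eq:law} keeps $m$ bounded. We do not obtain a rate for the dynamic boundary law of \cite{Rosier}.
\item Time discretization is not treated, and no computations are reported. We do not claim that \eqref{eq:fem2} is optimal for large times.
\end{itemize}

\end{document}
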